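\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\DeclareMathOperator{\proj}{proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\pmin}{\phi_{\min}}
\newcommand{\pav}{\phi_{\mathrm{av}}}
\newcommand{\gmrp}{\gamma_{\mathrm{MRP}}}

\title{A speed limit for the projection algorithm with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rieger's projection algorithm with memory chooses among $N$ convex sets on
the basis of recorded step lengths. We prove that, with either of his two
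policies and all transitions allowed, it can keep learning only if it
converges slowly. On every consistent problem in $\R^d$, a run whose
exponential rate exceeds an explicit threshold eventually ignores its step
lengths and cycles through all transitions in a fixed order. In terms of the
policy parameter $\beta$, the threshold is exactly $\log(1/\beta)/N$ for the
minimum policy, and of order $\log(1/\beta)/N^2$ for the average policy.
We deduce limits on the speed of the method for linear systems and in the
toy example on which it was first tested.
\end{abstract}

\section{Introduction}

A point in the intersection of finitely many closed convex sets can be
approximated by projecting to one set at a time \cite{Bregman}. The speed of
this process depends on the order of the sets. For linear systems, rates are
known for random orders \cite{Strohmer}, for rules based on the current
residuals \cite{Gower,Nutini}, and for general classes of adaptive rules
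\cite{Patel}. Greedy and random orders are compared in \cite{Tsipory}, where
one-dimensional subspaces receive special attention.

\medskip

Inspecting all residuals is expensive. The projection algorithm with memory
(PAM) of Rieger \cite{Rieger} avoids this cost. It remembers how long the
last step from one set to another was, and prefers transitions which
produced long steps. Rieger proves that PAM converges, and observes in a toy
example that it learns the profitable transitions and overtakes the cyclic
and the random order. He regards a quantitative analysis as out of reach
because the method depends on its own history, and we know of no published
estimate of its rate.

\medskip

We show that there is a limit to what such an analysis could promise. The
limit applies to every consistent problem and every run, provided that all
transitions are allowed and one of the two policies from \cite{Rieger} is
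used. With the minimum policy and parameter $\beta$, a run which records
infinitely many step lengths cannot asymptotically gain more than a factor
$\beta$ per $N$ projections, and this constant is exact. With the average
policy, it needs at least $N(N-1)/28$ projections for the same gain. Every
faster run ends up as a cyclic method which uses all transitions equally
often, however unprofitable they are.

\medskip

The idea is that the stored numbers must decay as fast as the error in order
to remain relevant, and that they can only do so if all transitions are
tried again and again. A set whose numbers fall behind sends the iterate to
the other sets in turn. This is the rotor mechanism of Priezzhev, Dhar, Dhar
and Krishnamurthy \cite{Priezzhev}, and we borrow their argument that it
generates an Euler tour. The main difficulty is to rule out that changing
groups of sets keep up with the error at the expense of the others.

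\medskip

For problems consisting of pairwise nonorthogonal lines, we obtain more
precise results, some of which hold uniformly in $\beta$ or for all
admissible policies. In Rieger's toy example, they confirm the observed
speed-up when the cone carrying the lines is sufficiently narrow, and they
show that it disappears when many lines are placed on a fixed cone.

\section{The algorithm}

Let $N\ge3$, and let $C_1,\ldots,C_N\subset\R^d$ be closed convex sets with
nonempty intersection. As in \cite{Rieger}, the benchmark is the method of
randomized projections (MRP), which runs through all sets in a new uniformly
random order in each sweep.

The input of PAM consists of a point $x_0\in C_1$, a matrix
$D^0\in\R^{N\times N}_{\ge0}$ with zero diagonal, and a policy $\phi$.
Starting from $j_0=1$, step $k$ selects an index $j_{k+1}$ which maximizes
$n\mapsto D^k_{j_k,n}$, and sets
\[x_{k+1}=\proj(x_k,C_{j_{k+1}}),\qquad
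D^{k+1}_{j_k,j_{k+1}}=\max\{s_k,\phi(j_k,D^k)\},\]
where $s_k:=\|x_{k+1}-x_k\|$. All other entries remain unchanged. Ties are
broken at random in \cite{Rieger}. Our statements hold for every way of
breaking them, and we call each resulting sequence a run.

\begin{definition}[recorded and blind steps]
Step $k$ is called recorded if $s_k>\phi(j_k,D^k)$, and blind otherwise.
\end{definition}

In a blind step, the new entry is the value of the policy, and the step
length is discarded.

We say that step $k$ is a departure from $j_k$ and uses the transition
$T_k:=(j_k,j_{k+1})$. Among the steps in $[j,k)$, let $A_{m,n}(j,k)$ count
the uses of $(m,n)$, and let $V_m(j,k)$ count the departures from $m$. Since
arrivals and departures alternate, we have
\begin{equation}\label{flow}
\Big|V_m(j,k)-\sum_nA_{n,m}(j,k)\Big|\le1.
\end{equation}
Unless stated otherwise, constants in $O(\cdot)$ may depend on the problem
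and the run, but not on any time index.

\section{Admissible input}

We adopt the notion of admissibility and the two policies from \cite{Rieger}.

\begin{definition}[input]
Let $E:=\{(m,n):D^0_{m,n}>0\}$ and $\beta\in(0,1)$.
\begin{itemize}
\item[i)] The matrix $D^0$ is admissible if the directed graph with edge set
$E$ is strongly connected. It is $\omega$-regular if, in addition, every row
and every column has exactly $\omega$ positive entries, and full if it is
$(N-1)$-regular.
\item[ii)] A policy is admissible with constant $\beta$ if
$0<\phi(m,D)\le\beta\max_nD_{m,n}$ whenever row $m$ of $D$ is nonzero.
\item[iii)] The standard policies $\pmin(m,D)$ and $\pav(m,D)$ are $\beta$
times the minimum and $\beta$ times the average of the positive entries in
row $m$ of $D$.
\end{itemize}
\end{definition}

The banded matrices proposed in \cite{Rieger} are regular. For admissible
input, Lemma 5, Proposition 8 and Theorem 9 of \cite{Rieger} state that the
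positive entries of every $D^k$ are indexed by $E$, that $D^k\to0$, and that
$x_k$ converges to some $x^*\in\bigcap_mC_m$. In particular, every
transition in $E$ is used infinitely often. From now on, the word entry
refers to positive entries only. The standard inequality
$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-s_k^2$, see \cite[Lemma 6]{Rieger}, and
the triangle inequality give
\begin{equation}\label{steps}
s_k\le\|x_k-x^*\|\le\sum_{i\ge k}s_i.
\end{equation}
We measure the speed of a run by its rate
\[\gamma:=\liminf_{k\to\infty}\frac1k\log\frac1{\|x_k-x^*\|}\in[0,\infty],\]
so that $\limsup_k\|x_k-x^*\|^{1/k}=\e^{-\gamma}$. An upper bound for
$\gamma$ is thus a lower bound for the error.

\medskip

In this section and the next, $D^0$ is $\omega$-regular and $\phi$ is a
standard policy. We abbreviate
\[b:=\log\frac1\beta,\qquad
a:=\begin{cases}\omega b,&\phi=\pmin,\\ \e b,&\phi=\pav,\end{cases}\qquad
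g:=\frac a{N\omega},\]
and denote the smallest and the largest entry in row $m$ of $D^k$ by
$\mu_m(k)$ and $M_m(k)$. Note that $\phi(m,D^k)\ge\beta\mu_m(k)$.

\begin{definition}[rounds]
Divide the departures from $m$ at times $\ge j$ into consecutive rounds,
each of which ends as soon as it has used all $\omega$ transitions leaving
$m$. We write $Z_m(j,k)$ for the number of these rounds completed by the
steps in $[j,k)$, and $Z_m(k):=Z_m(0,k)$.
\end{definition}

The first lemma says that a row has to pay for its decay with complete
rounds.

\begin{lemma}[rows decay slowly]\label{decay}
Let $j\le k$.
\begin{itemize}
\item[i)] If $0<\lambda\le\mu_m(j)$, and $M_m(i)\ge\lambda$ at every
departure $i\in[j,k)$ from $m$, then $\mu_m(k)\ge\e^{-a}\lambda$.
\item[ii)] We have $\mu_m(k)\ge\e^{-a(Z_m(j,k)+1)}\mu_m(j)$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Entries below $\lambda$ are never selected during $[j,k)$. Hence at most
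$\omega$ such values $\lambda y_1,\lambda y_2,\ldots$ are written into the
row, and they all stay there. For $\pmin$, induction gives
$y_\ell\ge\beta^\ell\ge\beta^\omega$. For $\pav$, we have
\[1-y_\ell\le1-\beta+\frac\beta\omega\sum_{p<\ell}(1-y_p),\]
and induction gives
$1-y_\ell\le(1-\beta)(1+\beta/\omega)^{\ell-1}\le(1-\beta)\e^\beta$.
The numbers $(p-1)/p!$ with $p\ge2$ form a probability distribution with
mean $\e$, so Jensen's inequality yields
\[y_\ell\ge1-(1-\beta)\e^\beta=\sum_{p\ge2}\frac{p-1}{p!}\beta^p
\ge\beta^{\e}.\]

ii) Let $\lambda$ be the smallest entry at the beginning of a round. Before
each step of this round, some entry has not yet been overwritten in it, so
the row maximum is at least $\lambda$. Now apply part i) to every completed
round and to the unfinished one.
\end{proof}

The second lemma describes a row which receives no information.

\begin{lemma}[blind rows rotate]\label{rotate}
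Assume that all departures from $m$ in $[j,k)$ are blind, and let
\[W:=0\ \text{ for }\pmin,\qquad
W:=\omega\Big(1+\frac1b\log\frac{M_m(j)}{\mu_m(j)}\Big)\ \text{ for }\pav.\]
After an initial segment of at most $W$ of these departures has been
discarded, any $\omega$ consecutive ones use pairwise different transitions.
\end{lemma}

\begin{proof}
If a new entry is strictly smaller than all others in its row, then all
others are selected before it is selected again. With $\pmin$, every blind
step produces such an entry.

With $\pav$, a blind step multiplies the selected entry by at most $\beta$.
During the first round after time $j$, only entries $\ge\mu_m(j)$ are
selected, so each transition is used at most $W/\omega$ times in this round.
The row sum decreases strictly with each departure, and hence so do the
values written. Once the first round has replaced all entries, every new
entry is therefore strictly the smallest.
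\end{proof}

\section{Analysis of the speed of convergence}

We describe the runs with finitely many recorded steps in
Section~\ref{sec:blind}, and prove in Section~\ref{sec:fast} that all fast
runs with a full matrix are of this kind.

\subsection{Blindness implies periodicity}\label{sec:blind}

We say that a run ends in an Euler tour if $(T_k)$ is eventually periodic
and uses every transition in $E$ exactly once per period. The first part of
the following proof is the argument from \cite{Priezzhev}.

\begin{proposition}[blind runs are cyclic]\label{cyclic}
Let $D^0$ be $\omega$-regular and $\phi$ a standard policy. A run with
finitely many recorded steps ends in an Euler tour. It satisfies
$\gamma\ge b/N$ if $\phi=\pmin$, and $\gamma\ge b/(N\omega)$ if $\phi=\pav$.
\end{proposition}

\begin{proof}
By Lemma \ref{rotate}, from some time on, all steps are blind and any
$\omega$ consecutive departures from the same index use different
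transitions. For $k$ beyond this time, let $p=p(k)$ be maximal such that
$T_k,\ldots,T_{k+p-1}$ are distinct, and let $m:=j_{k+p}$. Since $T_{k+p}$
is a repetition, there are exactly $\omega$ departures from $m$ in
$[k,k+p)$, and $T_{k+p}$ repeats the first of them. Thus $m$ occurs
$\omega+1$ times in $j_k,\ldots,j_{k+p}$. Only $\omega$ distinct transitions
enter $m$, so $j_k=m$ and $T_{k+p}=T_k$. It follows that $p(k+1)\ge p(k)$.
Hence $p(k)$ is eventually constant, and $(T_k)$ is eventually periodic with
no repetition within a period. As every transition in $E$ recurs, the period
is $N\omega$.

During one period, $\pmin$ multiplies every $\mu_m$ by $\beta^\omega$, and
$\pav$ multiplies every entry by at most $\beta$. The bounds for $\gamma$
follow from $s_k\le\phi(j_k,D^k)$ and statement \eqref{steps}.
\end{proof}

\subsection{Fast convergence implies blindness}\label{sec:fast}

\begin{lemma}[recording requires rounds]\label{price}
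Let $0<t<\gamma$. Every recorded departure $i$ from an index $m$ satisfies
$Z_m(i)\ge ti/a-O(1)$.
\end{lemma}

\begin{proof}
We have $\beta\mu_m(i)<s_i=O(\e^{-ti})$ by statement \eqref{steps}. Apply
Lemma \ref{decay}(ii) with $j=0$.
\end{proof}

This constrains only the row which records, and only at the moment when it
does so. We have to show that no row can get far ahead of the average.

\begin{proposition}[fast runs are blind]\label{fast}
Let $D^0$ be full. If $\phi=\pmin$ and $\gamma>g$, or if $\phi=\pav$ and
$\gamma>10g$, then only finitely many steps are recorded.
\end{proposition}

\begin{proof}
Here $\omega=N-1$. Choose $t<\gamma$ such that $\Theta:=t/g$ satisfies
$\Theta>1$ in the first case and $\Theta>10$ in the second. Let
$\bar Z:=\frac1N\sum_mZ_m$. A round has at least $\omega$ steps, so
\begin{equation}\label{mean}
\bar Z(k)\le\frac k{N\omega}.
\end{equation}
Every transition leaving $n$ is used at least $Z_n(k)-Z_n(j)-1$ times in
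$[j,k)$. Applying this to the transitions leaving $m$, and, with statement
\eqref{flow}, to those entering $m$, we find
\begin{align*}
Z_m(k)-Z_m(j)-1&\le V_m(j,k)/\omega,\\
\sum_{n\ne m}\big(Z_n(k)-Z_n(j)-1\big)&\le V_m(j,k)+1.
\end{align*}
Adding both inequalities and dividing by $N=\omega+1$ yields
\begin{equation}\label{visits}
V_m(j,k)/\omega\ge\bar Z(k)-\bar Z(j)-2.
\end{equation}

Let $i_m=i_m(k)$ be the smallest $i\ge0$ such that all departures from $m$
in $[i,k)$ are blind, and let $\zeta_m(k):=Z_m(i_m(k))$. Either $i_m=0$, or
step $i_m-1$ is a recorded departure from $m$. In both cases,
Lemma \ref{price} and statement \eqref{mean} give
\begin{equation}\label{ahead}
\zeta_m(k)\ge\Theta\frac{i_m}{N\omega}-O(1)\ge\Theta\bar Z(i_m)-O(1).
\end{equation}
Let $W_m$ be the number from Lemma \ref{rotate} for the interval $[i_m,k)$.
Each block of $\omega$ consecutive departures with distinct transitions
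contains the end of a round, so
\[Z_m(k)-\zeta_m(k)\ge\frac{V_m(i_m,k)-W_m}\omega-1.\]
Together with statements \eqref{visits} and \eqref{ahead}, this implies
\begin{equation}\label{key}
Z_m(k)-\bar Z(k)\ge\Big(1-\frac1\Theta\Big)\zeta_m(k)-\frac{W_m}\omega-O(1).
\end{equation}

Let $\phi=\pmin$. Then $W_m=0$, so the left-hand sides in statement
\eqref{key} are bounded from below. Their sum over $m$ is zero, so they are
also bounded from above, and $Z_m(k)\le k/(N\omega)+O(1)$. By
Lemma \ref{price}, a recorded departure from $m$ at time $k$ requires
$Z_m(k)\ge\Theta k/(N\omega)-O(1)$, which is impossible for large $k$.

\medskip

Let $\phi=\pav$. The entries are bounded from above, so
Lemma \ref{decay}(ii) gives $W_m/\omega\le\e\,\zeta_m(k)+O(1)$. Since
$\e-1+1/\Theta<2$, statement \eqref{key} implies
\begin{equation}\label{old}
Z_m(k)-\bar Z(k)\ge-2\zeta_m(k)-O(1).
\end{equation}
Put $k':=\lfloor2k/\Theta\rfloor$ and $J:=\{m:i_m(k)>k'\}$. For $m\in J$,
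statements \eqref{ahead} and \eqref{mean} give
$\zeta_m(k)\ge2\bar Z(k)-O(1)$. As $Z_m(k)\ge\zeta_m(k)$, we obtain
\begin{equation}\label{new}
Z_m(k)-\bar Z(k)\ge\tfrac12\zeta_m(k)-O(1)\quad\forall\,m\in J.
\end{equation}
Summing \eqref{new} over $m\in J$ and \eqref{old} over $m\notin J$ shows that
\[\sum_{m\in J}\zeta_m(k)\le4\sum_{m\notin J}\zeta_m(k)+O(1).\]
For $m\notin J$, we have $i_m(k)=i_m(k')$ and hence
$\zeta_m(k)=\zeta_m(k')$. Therefore, $\Sigma(k):=\sum_m\zeta_m(k)$ satisfies
\[\Sigma(k)\le5\,\Sigma(\lfloor2k/\Theta\rfloor)+O(1),\qquad\Sigma(0)=0.\]
Iterating this inequality, we find
$\Sigma(k)=O(k^{\log5/\log(\Theta/2)})=o(k)$, because $\Theta>10$. If step
$k-1$ is recorded, however, statement \eqref{ahead} gives
$\Sigma(k)\ge\Theta k/(N\omega)-O(1)$. This happens only finitely often.
\end{proof}

The two propositions combine to our main result.

\begin{theorem}[speed limit for learning]\label{main}
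Let $C_1,\ldots,C_N\subset\R^d$ be closed convex sets with nonempty
intersection, let $D^0$ be full, and let $\phi$ be a standard policy. Set
\begin{align*}
&\gamma_-=\gamma_+=\frac{\log(1/\beta)}N&&\text{if }\phi=\pmin,\\
&\gamma_-=\frac{\log(1/\beta)}{N(N-1)},\quad\gamma_+=28\gamma_-
&&\text{if }\phi=\pav.
\end{align*}
Then every run of PAM has exactly one of the following properties.
\begin{itemize}
\item[i)] It records infinitely many steps, and $\gamma\le\gamma_+$.
\item[ii)] It records finitely many steps, ends in an Euler tour, and
$\gamma\ge\gamma_-$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Propositions \ref{cyclic} and \ref{fast}, and note that $10\e<28$.
\end{proof}

Every rate in $(0,\infty)$ occurs, since for $N$ lines in $\R^N$ with common
pairwise angle $\theta\in(0,\pi/2)$, every step multiplies the error by
$\cos\theta$. Hence neither bound can be improved for $\pmin$, and neither
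can be improved by more than a factor $28$ for $\pav$.

\subsection{Linear systems and sparse matrices}

Theorem \ref{main} removes the dependence on the history from the search for
lower error bounds, because only cyclic methods remain to be examined.

\begin{corollary}[linear systems]\label{kaczmarz}
Let $d\ge2$, and let $C_1,\ldots,C_N$ be hyperplanes with a unique common
point and pairwise nonorthogonal unit normals $u_m$. Let $D^0$ be full and
$\phi$ a standard policy. For almost every $x_0\in C_1$, every run satisfies
\[\gamma\le\max\Big\{\gamma_+,\ \frac1{(d-1)N(N-1)}
\sum_{m\ne n}\log\frac1{|\langle u_m,u_n\rangle|}\Big\}.\]
\end{corollary}

\begin{proof}
We may assume that $x^*=0$. The projection from $C_m$ to $C_n$ is a linear
bijection which multiplies volume by $|\langle u_m,u_n\rangle|$. Fix an index
sequence which ends in an Euler tour. Let $Q$ be the product of the
projections before the periodic part, defined on $C_1$, and let
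$R:QC_1\to QC_1$ be the product over one period. Its spectral radius
$\varrho$ satisfies
\[\varrho^{d-1}\ge|\det R|=\prod_{m\ne n}|\langle u_m,u_n\rangle|.\]
By Gelfand's formula, the points $x_0$ with
$\limsup_i\|R^iQx_0\|^{1/i}<\varrho$ form a proper subspace of $C_1$. There
are countably many such index sequences. If $x_0$ avoids all corresponding
subspaces, then the second term of the maximum bounds the rate in case ii)
of Theorem \ref{main}.
\end{proof}

For independent uniformly distributed normals, fixed $d$ and $\beta$, and
$N\to\infty$, this bound converges almost surely to the finite number
$-\mathbb E\log|\langle u_1,u_2\rangle|/(d-1)$ by the law of large numbers
for U-statistics. In contrast, the rate of projecting to the most distant
hyperplane tends to infinity, because the normals become dense in the sphere.

\medskip

For sparse matrices, a minimum principle takes the place of statement
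\eqref{visits}.

\begin{lemma}[minimum principle]\label{minimum}
Let $D^0$ be $\omega$-regular, $S\subset\{1,\ldots,N\}$ and $\delta\ge0$.
Assume that $y\in\R^N$ satisfies
\[\omega y_m\ge\sum_{n:(n,m)\in E}y_n-\delta\quad\forall\,m\notin S.\]
With a constant $\kappa$ depending only on $N$, the inequality
$y_m\le\min_ny_n+\kappa\delta$ holds for some $m\in S$ if $S\ne\emptyset$,
and for all $m$ if $S=\emptyset$.
\end{lemma}

\begin{proof}
After subtracting a constant, we have $\min_ny_n=0$. Then
$y_n\le\omega y_m+\delta$ whenever $m\notin S$ and $(n,m)\in E$. Every index
can be reached from a minimizer by following at most $N-1$ edges backwards.
Apply the inequality along such a path until it ends or meets $S$.
\end{proof}

\begin{proposition}[no transition can be neglected]\label{frequencies}
Let $D^0$ be $\omega$-regular and $\phi$ a standard policy. If a run records
infinitely many steps and the frequencies $f_{m,n}:=\lim_kA_{m,n}(0,k)/k$
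exist, then $f_{m,n}\ge\gamma/a$ for all $(m,n)\in E$. In particular,
$\gamma\le g$.
\end{proposition}

\begin{proof}
Let $S\neq\emptyset$ consist of the indices with infinitely many recorded
departures, and let $y_m:=\min\{f_{m,n}:(m,n)\in E\}$. Lemma \ref{price}
gives $y_m\ge\gamma/a$ on $S$. For $m\notin S$, Lemma \ref{rotate} and
statement \eqref{flow} give $\omega y_m=\sum_nf_{n,m}$, so
Lemma \ref{minimum} applies with $\delta=0$. The last claim holds because
the $N\omega$ frequencies add up to one.
\end{proof}

\section{Lines and the toy example}

By a line problem, we mean one-dimensional subspaces $C_1,\ldots,C_N$, not
necessarily distinct, with angles $\theta_{m,n}\in[0,\pi/2)$ and a point
$x_0\in C_1\setminus\{0\}$, such that for every $m$ there is $(m,n)\in E$
with $\theta_{m,n}>0$. Then $x^*=0$. With $c_{m,n}:=-\log\cos\theta_{m,n}$,
we have
\[s_k=\sin\theta_{T_k}\|x_k\|,\qquad
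\tau_k:=\log\frac{\|x_0\|}{\|x_k\|}=\sum_{i<k}c_{T_i}.\]
Thus $\gamma=\liminf_k\tau_k/k$, and we put $\bar\gamma:=\limsup_k\tau_k/k$.
Let $\bar c$ and $c^*$ be the average and the maximum of $c_{m,n}$ over $E$.

If $D^0$ is full, then $c^*$ is the best rate of any order of projections,
and it is attained by alternating between two lines. By the law of large
numbers, MRP almost surely has the rate $\gmrp=(1-N^{-2})\bar c$. The factor
accounts for the chance that a sweep begins where the previous one ended.

For every admissible policy, if $i$ is the last use of $(m,n)$ before time
$k$, then
\begin{equation}\label{stale}
D^k_{m,n}\ge\sin\theta_{m,n}\|x_i\|\ge\sin\theta_{m,n}\|x_k\|.
\end{equation}
The second inequality is strict if $\theta_{m,n}>0$. Hence every use of a
transition after the first strictly decreases its entry, and a blind use
multiplies it by at most $\beta$.

\subsection{The cost of learning}

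We use the times $i_m(k)$ from the proof of Proposition \ref{fast}.

\begin{lemma}[uniform bounds]\label{uniform}
Consider a line problem with $\omega$-regular $D^0$ and a standard policy.
There is $\eta>0$ such that for all $m$ and $j\le k$,
\begin{itemize}
\item[i)] $\mu_m(k)\ge\eta\|x_k\|$,
\item[ii)] the number $W$ from Lemma \ref{rotate} for $[i_m(k),k)$ is $O(1)$,
\item[iii)] $\tau_k-\tau_j\ge\eta(k-j)-O(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Every row contains a transition with positive angle. By statement
\eqref{stale}, there is $\eta_0>0$ with $\mu_m(0)\ge\eta_0\|x_0\|$ and
$M_m(i)\ge\eta_0\|x_i\|$ for all $i$ and $m$. Apply Lemma \ref{decay}(i) on
$[0,k)$ with $\lambda=\eta_0\|x_k\|$.

ii) Only $\pav$ and $i:=i_m(k)>0$ need attention. Step $i-1$ is recorded, so
$s_{i-1}>\beta M_m(i-1)/\omega$. Hence
$M_m(i)\le\omega s_{i-1}/\beta=O(\|x_i\|)$, and part i) applies.

iii) If all steps in an interval have length zero, they are blind. By
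Lemma \ref{rotate} and part ii), the interval then contains only $O(1)$
departures from each index. Thus steps with positive angle occur with
bounded gaps.
\end{proof}

\begin{theorem}[rate on lines]\label{lines}
Consider a line problem with $\omega$-regular $D^0$ and a standard policy.
\begin{itemize}
\item[i)] If $\bar c>g$, then every run ends in an Euler tour, and
$\gamma=\bar\gamma=\bar c$.
\item[ii)] If $\bar c\le g$, then every run satisfies
\[\frac1{\bar\gamma}\ge\frac1{c^*}+\frac1g\Big(1-\frac{\bar c}{c^*}\Big).\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $L\ge2$ be an integer and $k\ge L^{N+2}$. The constants below do not
depend on $L$. One of the intervals $(k-L^{p+1},k-L^p]$ with $1\le p\le N+1$
contains none of the times $i_m(k)$. For this $p$, let
\[\ell:=L^{p+1},\quad j:=k-\ell,\quad\Delta:=\tau_k-\tau_j,\quad
S:=\{m:i_m(k)>k-\ell/L\}.\]
Put $y_m:=\min\{A_{m,n}(j,k):(m,n)\in E\}$ and $U:=N\omega\min_my_m$. Of the
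$\ell$ steps in $[j,k)$, a total of $U$ are spread evenly over $E$, so
\begin{equation}\label{split}
\bar cU\le\Delta\le\bar cU+c^*(\ell-U).
\end{equation}

If $m\notin S$, then $i_m(k)\le j$. Lemmas \ref{rotate} and
\ref{uniform}(ii) and statement \eqref{flow} yield
\[\omega y_m\ge V_m(j,k)-O(1)\ge\sum_{n:(n,m)\in E}y_n-O(1).\]
If $S=\emptyset$, Lemma \ref{minimum} therefore gives $U=\ell-O(1)$, and
$\Delta=\bar c\ell+O(1)$.

If $m\in S$, there is a recorded departure $i\in[k-\ell/L,k)$ from $m$. We
have $\beta\mu_m(i)<\|x_i\|$ and $\mu_m(j)\ge\eta\|x_j\|$, so
Lemma \ref{decay}(ii) implies
\[y_m\ge Z_m(j,i)\ge(\tau_i-\tau_j)/a-O(1)\ge\Delta/a-O(\ell/L).\]
By Lemma \ref{minimum}, it follows that
\begin{equation}\label{explore}
U\ge\Delta/g-O(\ell/L)\quad\text{whenever }S\ne\emptyset.
\end{equation}

i) If $\bar c>g$ and $S\ne\emptyset$, statements \eqref{split} and
\eqref{explore} give $\Delta=O(\ell/L)$. For sufficiently large $L$, this
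contradicts Lemma \ref{uniform}(iii). Hence $S=\emptyset$ for all large $k$,
so step $k-1$ is blind, and Proposition \ref{cyclic} applies.

ii) Let $\hat\gamma:=gc^*/(g+c^*-\bar c)$, and note that
$\bar c\le\hat\gamma$ because $\bar c\le g$. Whether $S$ is empty or not, the
above estimates give $\Delta\le(\hat\gamma+O(1/L))\ell$. Repeating the
construction with $j$ in place of $k$ until a time below $L^{N+2}$ is
reached, we obtain $\bar\gamma\le\hat\gamma+O(1/L)$. Now let $L\to\infty$.
\end{proof}

The second term in part ii) is the cost of learning, measured in projections
per unit of logarithmic accuracy. The following example shows that it has
the right size.

\begin{example}[sharpness]\upshape
Let $C_2=\ldots=C_N$, let $c:=c_{1,2}>0$, and let $D^0$ be full. Then $c^*=c$
and $\bar c=2c/N$. Assume that $2c/N\le g$. Among the first $k$ steps,
exactly $\tau_k/c$ have positive length, and the others are blind departures
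from indices $m\ge2$.

With $\pmin$, each of the latter multiplies $\mu_m$ by $\beta$, and $\mu_m$
never increases. By Lemma \ref{uniform}(i), there are at most
$\tau_k/b+O(1)$ of them per row. Together with Theorem \ref{lines}(ii), this
gives
\[\frac1c+\frac{N-2}b\le\frac1{\bar\gamma}\le\frac1\gamma
\le\frac1c+\frac{N-1}b.\]
With $\pav$, the same count applies to each entry, and we find
\[\frac1c+\frac{(N-1)(N-2)}{\e b}\le\frac1{\bar\gamma}\le\frac1\gamma
\le\frac1c+\frac{(N-1)(N-2)}b.\]
\end{example}

\subsection{Changing the policy}

One may hope to escape the above bounds by choosing a tiny $\beta$. On line
problems with many sets, this meets a second obstacle: an old record of a
poor transition exceeds a new record of a good one, since the error has
decreased in the meantime.

\begin{proposition}[a bound independent of $\beta$]\label{anybeta}
Consider a line problem with full $D^0$ and a standard policy. Let $\theta^*$
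be the largest angle, let $\alpha\in(0,\theta^*]$, and assume that
\[K:=\max_m\#\{n\ne m:\theta_{m,n}<\alpha\}
+\frac{\log(\sin\theta^*/\sin\alpha)}{\log(1/\cos\alpha)}<N-1.\]
Then all transitions satisfy
\[\limsup_{k\to\infty}\frac{A_{m,n}(0,k)}k\le\frac1{(N-K)(N-1-K)}.\]
\end{proposition}

\begin{proof}
We claim that for large $k$, at most $K$ other entries in the row are less
than or equal to the value written in step $k$.

For a blind step with $\pmin$, there are none. With $\pav$, the row sum
decreases strictly at each departure once all transitions have been used.
Each entry is at least the value of the policy at the time it was written.
Once all entries have been rewritten in this regime, a blind step therefore
writes a value strictly below all others.

A recorded step writes at most $\sin\theta^*\|x_k\|$. Suppose that $p\ge1$
other entries with angles $\ge\alpha$ do not exceed this value, and let $i$
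be the earliest of their last uses. By statement \eqref{stale},
\[\sin\alpha\,\|x_i\|\le\sin\theta^*\|x_k\|
\le\sin\theta^*(\cos\alpha)^p\|x_i\|,\]
which proves the claim.

Thus at least $N-2-K$ other transitions leaving $m$ are used between two
late uses of $(m,n)$, and
\[A_{m,n}(0,k)\le\frac{V_m(0,k)}{N-1-K}+O(1).\]
Inserting this into statement \eqref{flow} gives
$V_m(0,k)\le(k-V_m(0,k))/(N-1-K)+O(1)$. Hence $V_m(0,k)\le k/(N-K)+O(1)$, and
the assertion follows.
\end{proof}

A weaker restriction applies to all admissible policies, including those
designed with full knowledge of the problem.

\begin{proposition}[a bound for all policies]\label{anypolicy}
Consider a line problem with full $D^0$ and any admissible policy with
constant $\beta$. Let $m$ be an index with $\theta_{m,n}>0$ for all $n\ne m$
and
\[\Gamma:=\sum_{n\ne m}c_{m,n}>H:=\max_{n,n'\ne m}
\log\frac{\sin\theta_{m,n}}{\sin\theta_{m,n'}}.\]
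Then $A_{m,n}(0,k)\le\big(\frac1b+\frac1{\Gamma-H}\big)\tau_k+O(1)$ for all
$n\ne m$.
\end{proposition}

\begin{proof}
By statement \eqref{stale} and the remark following it, at most
$\tau_k/b+O(1)$ uses of $(m,n)$ before time $k$ are blind. Let $i$ be a
recorded use after all transitions have occurred, and let $i'$ be the next
use. At time $i'$, no entry in row $m$ exceeds $\sin\theta_{m,n}\|x_i\|$. By
statement \eqref{stale}, the last use $i''<i'$ of each transition leaving
$m$ satisfies $\tau_{i''}\ge\tau_i-H$. These uses together increase $\tau$ by
$\Gamma$, so $\tau_{i'}\ge\tau_i-H+\Gamma$. Hence at most
$\tau_k/(\Gamma-H)+O(1)$ uses before time $k$ are recorded.
\end{proof}

\begin{example}[every policy loses a factor close to four]\upshape
Let $C_1,C_2\subset\R^2$ enclose the angle $2\theta<\pi/2$, let
$C_3=\ldots=C_N$ bisect this angle, and let $(N-2)\theta^2\ge4$. For $m=1,2$,
we have $\Gamma\ge2$ and $H<1$. For full $D^0$,
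Proposition \ref{anypolicy} gives
\[\tau_k\le c_{1,3}k+2c_{1,2}(1+1/b)\tau_k+O(1).\]
As $\theta\to0$, we have $c^*=c_{1,2}\sim2\theta^2$ and
$c_{1,3}\sim\theta^2/2$. For fixed $\beta$, it follows that
$\bar\gamma\le(\frac14+o(1))c^*$, uniformly over all admissible policies with
constant $\beta$.
\end{example}

\subsection{The toy example revisited}

The test problem from \cite[Section 5]{Rieger} consists of the lines
\[C_m=\operatorname{span}\{(r\cos\psi_m,r\sin\psi_m,1)\},\qquad
\psi_m=\frac{m\pi}N,\quad m=1,\ldots,N.\]

\begin{corollary}[speed-up in the toy example]\label{toy}
Let $0<r\le1/3$, let $x_0\in C_1\setminus\{0\}$, and let $D^0$ be full.
\begin{itemize}
\item[i)] If $\phi=\pav$ and $N^2r^2>2\e b$, or if $\phi=\pmin$ and
$Nr^2\ge2b$, then every run ends in an Euler tour, and
$\gamma/\gmrp=N^2/(N^2-1)$.
\item[ii)] If $Nr^2\to\infty$, then $\gamma/\gmrp\to1$ for both standard
policies, uniformly in $\beta$.
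\item[iii)] If $\beta$ is fixed, $N\to\infty$ and $Nr\to0$, then
$\gamma/c^*\to1$ for all admissible policies with constant $\beta$, and
\[\frac\gamma\gmrp\to\frac{2\pi^2}{\pi^2-4}\approx3.36.\]
\end{itemize}
\end{corollary}

\begin{proof}
A direct computation gives
\begin{gather*}
1-\cos\theta_{m,n}=\frac{r^2}{1+r^2}\big(1-\cos(\psi_m-\psi_n)\big),\\
\sum_{m,n}\big(1-\cos(\psi_m-\psi_n)\big)=N^2-\sin^{-2}\frac\pi{2N}.
\end{gather*}

i) Since $\sin\frac\pi{2N}\ge\frac3{2N}$ and $c_{m,n}\ge1-\cos\theta_{m,n}$,
we have $\bar c\ge\frac{r^2N}{2(N-1)}$. Both assumptions thus imply
$\bar c>g$, and Theorem \ref{lines}(i) applies.

ii) For $\eps\in(0,1/2)$, define $\alpha$ by
$1-\cos\alpha=r^2(1-\cos\eps\pi)/(1+r^2)$. In Proposition \ref{anybeta}, we
then have $K\le2\eps N+\kappa_\eps r^{-2}$, where $\kappa_\eps$ depends only
on $\eps$. So we can arrange that $K/N\to0$. Then all accumulation points of
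the vector of transition frequencies approach the uniform distribution in
the $\ell^1$-norm. Since $c^*/\bar c$ is bounded by an absolute constant, we
obtain $\gamma/\bar c\to1$.

iii) Fix $\eps\in(0,1)$, and call $(m,n)$ good if
$\sin\theta_{m,n}\ge(1-\eps)\max_{n'}\sin\theta_{m,n'}$. Once all transitions
have occurred, statement \eqref{stale} shows that a use of any other
transition multiplies its entry by at most $\max\{\beta,1-\eps\}$, and that
there are at most $\tau_k/\min\{b,\eps\}+O(1)$ uses of it before time $k$.
The steps which are not good therefore have upper density at most
$N^2c^*/\min\{b,\eps\}$.

As $r\to0$, we have, uniformly in $m\ne n$,
\[\sin\theta_{m,n}\sim2r\sin\tfrac{|\psi_m-\psi_n|}2,\qquad
c_{m,n}\sim2r^2\sin^2\tfrac{\psi_m-\psi_n}2.\]
In particular, $c^*\sim2r^2$, and the above density tends to zero. For large
$N$ and small $r$, a good transition satisfies
$|\psi_m-\psi_n|\ge\max\{\psi_m,\pi-\psi_m\}-\delta$, where
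$\delta=\delta(\eps)\to0$ as $\eps\to0$. Then $\psi_n$ is within $\delta$ of
$0$ or $\pi$. The second of two consecutive good steps therefore changes
$\psi$ by at least $\pi-2\delta$. Hence
$\liminf\gamma/c^*\ge\cos^2\delta$, and $\eps\to0$ gives $\gamma/c^*\to1$.
Finally, $\bar c\sim(1-4/\pi^2)r^2$.
\end{proof}

Most experiments in \cite{Rieger} use $r=0.05$, $\beta=0.01$ and $N=9$. With
the same $r$ and $\beta$, part i) applies to $\pav$ for all $N\ge101$, and to
$\pmin$ for all $N\ge3685$.

\section{Conclusion}

With a full matrix and either standard policy, PAM cannot both keep learning
and converge faster than the threshold in Theorem \ref{main}. The thresholds
of the two policies differ by a factor of order $N$. On line problems, they
mark a point beyond which the rate of PAM equals that of MRP up to the factor
$N^2/(N^2-1)$.

All our results are asymptotic in the number of steps, so they do not exclude
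gains in an initial phase. We have not determined the exact threshold for
$\pav$, and for general convex sets with a sparse regular matrix, we have
proved the speed limit only when the transition frequencies exist. In the
toy example with fixed $\beta$, the advantage of $\pav$ is lost when $N$ is
of order $1/r$. For $\pmin$, the range between $1/r$ and $1/r^2$ remains
open.

\end{document}
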